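\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\He}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathbf{C}}

\begin{document}

\title{Cancellative Sets and Pairs on Arbitrary Finite Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound cancellative sets and pairs on an arbitrary finite lattice $L$ in terms of $|L|$ alone. Every cancellative pair $(A,B)$ satisfies $|A|\sqrt{|B|}\le |L|$, and this is tight up to a factor $2+o(1)$ as $|B|\to\infty$. Using information theory, we show that every cancellative set has at most $2|L|^{0.664}$ points. We also construct lattices with strongly cancellative sets of size at least $\frac12|L|^{0.630}$, so the square-root bound for Boolean lattices does not extend to all lattices.
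\end{abstract}

\maketitle

\section{\textbf{Introduction}}
This paper asks how large a cancellative or strongly cancellative set can be on a finite lattice $L$ about which nothing is known except its size, see Definition \ref{dset}. The question comes from the work of Huang and Bidkhori \cite{HB}. They proved that the largest strongly cancellative set on the Boolean lattice $B_n$ has size of order $2^{n/2}$. On the product $D_l^k$ of $k$ chains with $l$ points each, they showed that its size lies between $l^{\lfloor k/2\rfloor}$ and $(2l)^{k/2}+\frac{k(l-1)}{2}+1$. For fixed $k$, both upper bounds have the order of $\sqrt{|L|}$, and it is natural to ask whether a general law lies behind them.

Cancellative sets and pairs on $B_n$ are by now well understood. Frankl and F\"uredi \cite{FF} bounded cancellative sets by $n(3/2)^n$, and Tolhuizen \cite{T} showed that the base $3/2$ is correct. Holzman and K\"orner \cite{HK} introduced cancellative pairs, which are closely related to the recovering pairs of \cite{AS}, and proved $|A||B|\le 2.3264^n$. Janzer \cite{J} lowered the base to $2.2682$, and Fang and Huang \cite{FH} recently reached the optimal value $2.25$. On the face lattice of the cube, the meet of two vertices records their sum, and the corresponding result is the inequality $|A+B|\ge(|A||B|)^{\log_4 3}$ for $A,B\subseteq\{0,1\}^n$ of Woodall \cite{W} and Hajela and Seymour \cite{HS}.

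All these arguments rely on coordinates. Embedding a general lattice in some $B_n$ is of little use, because $2^n$ may be exponentially larger than $|L|$. One can still observe that the pairs with a given meet form a matching. However, Alon, Moitra and Sudakov \cite{AMS} showed that a nearly complete graph on $N$ vertices can be covered by only $N^{1+o(1)}$ matchings, even induced ones. So it is not clear at first that a cancellative set must be smaller than $|L|^{1-o(1)}$. We prove that it must. Let $\theta$ be the infimum of the exponents $s$ such that cancellative sets on all finite lattices have size $O(|L|^{s})$. We show that $\theta$ is also the exponent for strongly cancellative sets, and that
\begin{equation}\label{etheta}
0.6309\ldots=\log_3 2\;\le\;\theta\;\le\;\frac{140}{211}=0.6635\ldots .
\end{equation}

The rest of the paper runs as follows. Section 2 contains the definitions and the facts about entropy that we need. In Section 3, we prove that a cancellative pair $(A,B)$ has at least $|A|\sqrt{|B|}$ different meets. For every value $|B|\ge9$, we construct such a pair on a lattice with at most $2|A|(\sqrt{|B|}+1)$ points. In Section 4, we extend the square-root bounds to relatively complemented lattices and to lattices in which each point has boundedly many upper covers. We then give the construction for the lower bound in \eqref{etheta}, and show that $\log_32$ is the exact exponent for cancellative sets on face lattices of simplicial complexes. In Section 5, we prove the upper bound in \eqref{etheta}, which goes below the exponent $2/3$ given by the bound for pairs. We do not determine $\theta$ exactly, and we leave open whether the square-root bound holds for strongly cancellative sets on all distributive lattices.

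\section{\textbf{Preliminaries}}
All lattices in this paper are finite, and our terminology follows Chapter 3 of \cite{St}. We write $\preceq$ for the order, $\hat0$ and $\hat1$ for the least and greatest points, and $[u,v]$ for an interval.

\begin{definition}\label{dset}
A subset $\C_L$ of a lattice $L$ is \textit{cancellative} if $a\wedge b\neq a\wedge c$ whenever $a,b,c\in\C_L$ are distinct. It is \textit{strongly cancellative} if, in addition, $a\vee b\ne a\vee c$ for all such $a,b,c$.
\end{definition}

\begin{definition}\label{dpair}
A pair $(A,B)$ of nonempty subsets of $L$ is a \textit{cancellative pair} if, for all $a,a'\in A$ and $b,b'\in B$,
\begin{align*}
a\wedge b=a'\wedge b&\Rightarrow a=a',\\
a\wedge b=a\wedge b'&\Rightarrow b=b'.
\end{align*}
We set $A\wedge B=\{a\wedge b: a\in A,\ b\in B\}$.
\end{definition}

The two notions are linked through antichains.

\begin{proposition}\label{panti}
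Every cancellative set contains an antichain with at least half of its points. If $\C_L$ is a nonempty cancellative antichain, then $(\C_L,\C_L)$ is a cancellative pair.
\end{proposition}

\begin{proof}
A chain $a\prec b\prec c$ would give $a\wedge b=a\wedge c$. Hence the maximal points of a cancellative set and its remaining points form two antichains. For the second statement, suppose that $a\wedge b=a\wedge b'$ with $a,b,b'\in\C_L$ and $b\ne b'$. Then $a$ is one of $b$ and $b'$, say $a=b$. This gives $b\prec b'$, which is impossible in an antichain.
\end{proof}

Next, we recall some facts from information theory, see \cite{CT}. Logarithms have base $2$, and random variables take finitely many values. We write $\He(\xi)$ for entropy, $\He(\xi\mid\zeta)=\He(\xi,\zeta)-\He(\zeta)$ for conditional entropy, and
$$\I(\xi;\chi\mid\zeta)=\He(\xi\mid\zeta)-\He(\xi\mid\chi,\zeta)$$
for conditional mutual information, which is symmetric in $\xi$ and $\chi$. Conditioning never increases entropy, and a random point of $L$ has entropy at most $\log|L|$.

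\begin{theorem}\label{tentropy}
For any random variables $\xi,\chi,\zeta$, we have
\begin{equation}\label{esubmod}
\He(\xi,\chi,\zeta)+\He(\zeta)\le\He(\xi,\zeta)+\He(\chi,\zeta).
\end{equation}
If $\xi_1,\ldots,\xi_t$ are conditionally independent given $(\chi,\zeta)$, then
\begin{equation}\label{einfo}
\I(\chi;\xi_1,\ldots,\xi_t\mid\zeta)\le\sum_{i=1}^t\I(\chi;\xi_i\mid\zeta).
\end{equation}
\end{theorem}

Finally, a \textit{copy of $\xi$ over $\zeta$} is a new random variable $\xi'$ with two properties. The pair $(\xi',\zeta)$ has the same distribution as $(\xi,\zeta)$, and given $\zeta$, the variable $\xi'$ is independent of all the variables defined before it. Such a copy always exists. This standard device appears, for example, in \cite{ZY}.

\section{\textbf{Cancellative Pairs on $L$}}
In a cancellative pair, the point $a$ can be recovered from $b$ and $a\wedge b$. Our starting point is that any point between $a\wedge b$ and $a$ serves equally well.

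\begin{proposition}\label{precover}
Let $(A,B)$ be a cancellative pair on $L$. For any $w\in L$ and $b\in B$, there is at most one $a\in A$ such that $a\wedge b\preceq w\preceq a$.
\end{proposition}

\begin{proof}
Taking meets with $b$ gives $a\wedge b\preceq w\wedge b\preceq a\wedge b$. Thus $a\wedge b=w\wedge b$, and this equation has at most one solution $a\in A$.
\end{proof}

\begin{theorem}\label{tpair}
For any cancellative pair $(A,B)$ on a lattice $L$, we have
$$|A|\sqrt{|B|}\le|A\wedge B|\le|L|.$$
\end{theorem}

\begin{proof}
We estimate in two ways the size of the set
$$\mathcal T=\{(a,b,b')\in A\times B\times B: a\wedge b\preceq b'\}.$$
For $u\in A\wedge B$, let $m(u)$ be the number of pairs $(a,b)\in A\times B$ with $a\wedge b=u$. These pairs have different second entries, so at least $m(u)$ points $b'\in B$ satisfy $b'\succeq u$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{elower}
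|\mathcal T|\ge\sum_{u\in A\wedge B}m(u)^2\ge\frac{|A|^2|B|^2}{|A\wedge B|}.
\end{equation}

Now send a triple $(a,b,b')\in\mathcal T$ to the pair $(w,b)$, where $w=a\wedge b'$. Since $a\wedge b\preceq w\preceq a$, Proposition \ref{precover} shows that $(w,b)$ determines $a$. Then $a$ and $w$ determine $b'$. The map is therefore injective, and
\begin{equation}\label{eupper}
|\mathcal T|\le|A\wedge B|\,|B|.
\end{equation}
The theorem follows from \eqref{elower} and \eqref{eupper}.
\end{proof}

Together with Proposition \ref{panti}, this gives a first bound for sets.

\begin{corollary}\label{ctwothirds}
A cancellative antichain $\C_L$ satisfies $|\C_L\wedge\C_L|\ge|\C_L|^{3/2}$. In particular, $|\C_L|\le|L|^{2/3}$.
\end{corollary}

We now show that Theorem \ref{tpair} loses at most a factor $2+o(1)$, even as a bound on the size of the whole lattice.

\begin{theorem}\label{tsharp}
For every $n\ge9$, there exist a lattice $L$ and a cancellative pair $(A,B)$ on $L$ such that $|B|=n$ and $|L|\le2|A|(\sqrt n+1)$.
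\end{theorem}

\begin{proof}
Let $k=\lceil\sqrt n\,\rceil-1$, so that $k\ge2$ and $n\ge k^2+1$. Let $\Omega$ be the disjoint union of $[n]=\{1,\ldots,n\}$ and the family $\binom{[n]}{k}$ of its $k$-subsets. For $S\subseteq[n]$, put $F_S=S\cup\binom Sk\subseteq\Omega$. We take $L$ to consist of the following subsets of $\Omega$:
\begin{enumerate}
\item the set $\Omega$ itself,
\item the sets $F_S$ with $|S|\le k+1$,
\item the sets $\{X\}$ and $\{X,i\}$, where $X\in\binom{[n]}k$ and $i\in X$.
\end{enumerate}
We have $F_S\cap F_{S'}=F_{S\cap S'}$. Every subset of a set of type (3) belongs to $L$, because $\emptyset=F_\emptyset$ and $\{i\}=F_{\{i\}}$. Hence $L$ is closed under intersection. It is therefore a lattice under reverse inclusion, in which the meet of two members is the smallest member containing both.

Let $A=\{\{X\}:X\in\binom{[n]}k\}$ and $B=\{\{i\}:i\in[n]\}$. Then
$$
\{X\}\wedge\{i\}=
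\begin{cases}
\{X,i\}, & i\in X,\\
F_{X\cup\{i\}}, & i\notin X.
\end{cases}
$$
The meet contains one element of $[n]$ in the first case and $k+1$ in the second. In each case, the meet and either one of $X$ and $i$ determine the other. Thus $(A,B)$ is a cancellative pair.

It remains to count. For $1\le j\le k$, we have $\binom n{j-1}/\binom nj\le\frac{k}{n-k+1}\le\frac38$, and also $\binom nk\ge36$. Consequently,
$$1+\sum_{j=0}^{k-1}\binom nj\le\left(\frac1{36}+\frac35\right)\binom nk\le\frac23\binom nk.$$
Since $\binom nk+\binom n{k+1}=\frac{n+1}{k+1}\binom nk$ and $|A|=\binom nk$, we obtain
$$\frac{|L|}{|A|}\le\frac23+\frac{n+1}{k+1}+(k+1)\le\frac23+\left(\sqrt n+\frac13\right)+\left(\sqrt n+1\right)=2\sqrt n+2.$$
\end{proof}

\section{\textbf{Strongly Cancellative Sets and the Square-Root Bound}}
We first identify a property of $B_n$ and a property of $D_l^k$ that account for the square roots in \cite{HB}. A lattice is \textit{relatively complemented} if for all $x\preceq v\preceq y$ there is a point $z$ with $z\wedge v=x$ and $z\vee v=y$. Boolean lattices, subspace lattices and partition lattices are examples.

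\begin{proposition}\label{prelcomp}
If $L$ is relatively complemented, then every strongly cancellative set $\C_L$ satisfies $|\C_L|\le\sqrt{|L|}+1$.
\end{proposition}

\begin{proof}
Fix $v\in\C_L$. The other points of $\C_L$ have distinct meets and distinct joins with $v$, so each of $[\hat0,v]$ and $[v,\hat1]$ has at least $|\C_L|-1$ points. The map $z\mapsto(z\wedge v,z\vee v)$ sends $L$ onto the product of these intervals. Hence $(|\C_L|-1)^2\le|L|$.
\end{proof}

\begin{proposition}\label{pcovers}
Suppose that every point of $L$ has at most $k$ upper covers, where $k\ge2$. Then every cancellative set $\C_L$ satisfies
$$|\C_L|\left(|\C_L|-1\right)\le\binom{k}{\lfloor k/2\rfloor}|L|.$$
\end{proposition}

\begin{proof}
Fix $u\in L$, and let $(x_1,y_1),\ldots,(x_m,y_m)$ be the ordered pairs of distinct points of $\C_L$ with meet $u$. It suffices to show that $m\le\binom k{\lfloor k/2\rfloor}$. There are two cases.
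\begin{enumerate}
\item $u\in\C_L$. At most one other point of $\C_L$ lies above $u$, so $m\le2$.
\item $u\notin\C_L$. Let $i\neq j$, so that $y_i\ne y_j$. We claim that $x_i\wedge y_j\succ u$. This follows from $u\notin\C_L$ if $x_i=y_j$, and from Definition \ref{dset} otherwise. Let $E_i$ be the set of upper covers $w$ of $u$ with $w\preceq x_i$. An upper cover $w\preceq x_i\wedge y_j$ belongs to $E_i$, but not to $E_j$, because $x_j\wedge y_j=u$. Thus none of $E_1,\ldots,E_m$ contains another, and Sperner's theorem \cite{Sp} gives the bound on $m$.\qedhere
\end{enumerate}
\end{proof}

Without assumptions of this kind, the condition on joins costs only a constant factor in the size of the lattice.

\begin{proposition}\label{pdouble}
Let $\C_L$ be a cancellative set on $L$. Then there is a lattice $\widetilde L$ with $2|L|+|\C_L|$ points that has a strongly cancellative set of size $|\C_L|$.
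\end{proposition}

\begin{proof}
Let $L^*=\{a^*:a\in L\}$ be a disjoint copy of $L$ with the reverse order, and place all of $L^*$ above all of $L$. For each $c\in\C_L$, add a new point $\tilde c$. The points strictly below $\tilde c$ are the $a\in L$ with $a\preceq c$, and the points strictly above it are the $a^*$ with $a\preceq c$. This defines a poset $\widetilde L$.

Any two points of $\widetilde L$ have a meet. Meets inside $L$ are unchanged, and for $a,b\in L$ and distinct $c,d\in\C_L$, we have
$$a\wedge b^*=a,\qquad a^*\wedge b^*=(a\vee b)^*,\qquad a\wedge\tilde c=a\wedge c,\qquad \tilde c\wedge\tilde d=c\wedge d.$$
Finally, $\tilde c\wedge b^*$ equals $\tilde c$ if $b\preceq c$, and equals $c$ otherwise. The map that exchanges each $a$ with $a^*$ and fixes each $\tilde c$ reverses the order. So joins exist as well, and $\tilde c\vee\tilde d=(c\wedge d)^*$. It follows that $\{\tilde c:c\in\C_L\}$ is strongly cancellative.
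\end{proof}

In particular, cancellative and strongly cancellative sets have the same exponent $\theta$. We can now prove the lower bound in \eqref{etheta}.

\begin{theorem}\label{tconstruction}
For every $n\ge2$, there exist a lattice $L$ and a strongly cancellative set $\C_L$ such that
$$|\C_L|=2^n\ge\tfrac12|L|^{\log_32}.$$
\end{theorem}

\begin{proof}
Let $Q_n$ be the lattice of faces of the cube $[0,1]^n$, including the empty face, ordered by reverse inclusion. It has $3^n+1$ points. The meet of two vertices $x$ and $y$ is the smallest face containing them, and $y$ is the vertex opposite to $x$ in this face. Hence the $2^n$ vertices form a cancellative set. By Proposition \ref{pdouble}, there is a strongly cancellative set of size $2^n$ on a lattice $L$ with
$$|L|=2(3^n+1)+2^n\le3^{n+1}.$$
Therefore, $|L|^{\log_32}\le2^{n+1}$.
\end{proof}

The vertices of the cube correspond to the set that Huang and Bidkhori construct on $B_{2n}$. The gain comes from the fact that their meets use only $3^n$ of the $4^n$ points of $B_{2n}$. The lattice $Q_n$ is also the face lattice of a simplicial complex, namely the boundary of the cross-polytope, with $\hat1$ added. An adaptation of the counting argument of Frankl and F\"uredi \cite{FF} shows that no lattice of this kind gives a larger exponent.

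\begin{proposition}\label{psimplicial}
Let $\C_L$ be a cancellative antichain such that $[\hat0,c]$ is Boolean for every $c\in\C_L$. Then $|\C_L|\le|L|^{\log_32}$.
\end{proposition}

\begin{proof}
Let $d(w)$ be the number of points $c\in\C_L$ with $c\succeq w$, and let $\rho(c)$ be the rank of $[\hat0,c]$. If $w\preceq c$, then the $d(w)$ points above $w$ have distinct meets with $c$, so $d(w)\le|[w,c]|$. In particular, $|\C_L|\le2^{\rho(c)}$. Therefore,
$$|L|\ge\sum_{c\in\C_L}\sum_{w\preceq c}\frac1{d(w)}\ge\sum_{c\in\C_L}\left(\frac32\right)^{\rho(c)}\ge|\C_L|^{1+\log\frac32}=|\C_L|^{\log3}.$$
\end{proof}

\section{\textbf{Cancellative Sets on $L$}}
Although the exponents in Theorem \ref{tpair} are optimal, the exponent $2/3$ in Corollary \ref{ctwothirds} is not. To improve it, we also count points of $L$ that are joins of several meets.

Until Corollary \ref{cmain}, $\C_L$ is a nonempty cancellative antichain, and we set
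$$\nu=\log|\C_L|,\qquad\lambda=\log|L|.$$
By Proposition \ref{panti}, for $x,y\in\C_L$, any two of $x$, $y$ and $x\wedge y$ determine the third. A random point is called \textit{uniform} if it is uniformly distributed on $\C_L$.

\begin{definition}\label{dr}
Let $U$ be a random point of $L$ such that $U\preceq X$ for some uniform point $X$. We define $r(U)$ to be the maximum of $\He(Z\mid U)$ over all joint distributions in which $U$ has its given distribution, $Z$ is uniform, and $U\preceq Z$.
\end{definition}

These joint distributions form a nonempty compact set, so the maximum exists. The next proposition says that a meet above $U$ cannot vary much if it hides almost all of the available entropy $r(U)$.

\begin{proposition}\label{pjoin}
Let $P$ and $Q$ be uniform points, not necessarily independent, and let $V=P\wedge Q$. Let $U$ be a random point of $L$ with $U\preceq V$, and set
$$r=r(U),\qquad\eta=r-\He(P\mid U,V).$$
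Then, for every integer $t\ge1$,
$$t\,\He(V\mid U)-t^2\eta\le\lambda-\nu+r.$$
\end{proposition}

\begin{proof}
Let $Q_1,\ldots,Q_t$ be successive copies of $Q$ over $(U,P)$. They are uniform, and they are conditionally independent given $(U,P)$. Define
$$V_i=P\wedge Q_i,\qquad J=V_1\vee\cdots\vee V_t.$$
Then $U\preceq V_i\preceq J\preceq P$. By Proposition \ref{precover}, each pair $(J,Q_i)$ determines $P$. We will bound $\He(J\mid U)$ from both sides.

Put $\alpha=\I(P;V\mid U)$, so that $\He(P\mid U)=r-\eta+\alpha$. Since $\He(P\mid U)\le r$, we have $0\le\alpha\le\eta$. The point $J$ is a function of $V_1,\ldots,V_t$, so \eqref{einfo} gives $\I(P;J\mid U)\le t\alpha$. Hence the number $\sigma=r-\He(P\mid J,U)$ satisfies
\begin{equation}\label{esigma}
\sigma\le\eta-\alpha+t\alpha\le t\eta.
\end{equation}
Because $(J,Q_i)$ determines $P$, and $\He(Q_i\mid U)\le r$, we have
$$\He(Q_i\mid P,J,U)=\He(Q_i\mid J,U)-\He(P\mid J,U)\le\sigma.$$
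By the chain rule and \eqref{esigma},
\begin{equation}\label{eafter}
\He(P,Q_1,\ldots,Q_t\mid J,U)\le(r-\sigma)+t\sigma\le r+t(t-1)\eta.
\end{equation}
Given $P$, the points $Q$ and $V$ determine each other, so $\He(Q\mid P,U)=\He(V\mid U)-\alpha$. Thus,
\begin{align}
\He(P,Q_1,\ldots,Q_t\mid U)&=r-\eta+\alpha+t\left(\He(V\mid U)-\alpha\right)\notag\\
&\ge r+t\,\He(V\mid U)-t\eta.\label{ebefore}
\end{align}
Since $J$ is a function of $(P,Q_1,\ldots,Q_t)$, subtracting \eqref{eafter} from \eqref{ebefore} yields
\begin{equation}\label{eJlower}
\He(J\mid U)\ge t\,\He(V\mid U)-t^2\eta.
\end{equation}

For the other side, let $P'$ be a copy of $P$ over $J$. Then $P'$ is uniform and $P'\succeq J\succeq U$, so $\He(P'\mid U)\le r$. As $P'$ and $U$ are independent given $J$, we get $\I(J;U)\ge\I(P';U)\ge\nu-r$. Therefore,
\begin{equation}\label{eJupper}
\He(J\mid U)=\He(J)-\I(J;U)\le\lambda-\nu+r.
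\end{equation}
Comparing \eqref{eJlower} with \eqref{eJupper} completes the proof.
\end{proof}

We now build random points to which this proposition applies with $\eta\le2\lambda-3\nu$. This quantity is small precisely when the bound $|\C_L|\le|L|^{2/3}$ is nearly attained.

\begin{theorem}\label{tmain}
For any cancellative antichain $\C_L$ on a lattice $L$, we have
$$|\C_L|\le|L|^{140/211}.$$
\end{theorem}

\begin{proof}
Let $X$ and $Y$ be independent uniform points, and set $U=X\wedge Y$ and $r=r(U)$. Since $(X,U)$ and $(X,Y)$ determine each other,
\begin{equation}\label{er}
r\ge\He(X\mid U)=2\nu-\He(U)\ge2\nu-\lambda.
\end{equation}
Choose a uniform point $Z\succeq U$ with $\He(Z\mid U)=r$, independent of $(X,Y)$ given $U$. Then $\He(X,Y,Z)=2\nu+r$. Let $W=X\wedge Z$, so that $U\preceq W\preceq X$. We need two properties of $W$.

\begin{enumerate}
\item By Proposition \ref{precover}, the pair $(W,Y)$ determines $X$, and hence also $Z$. So $\He(W,Y)=2\nu+r$, and
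\begin{equation}\label{eYW}
\He(Y\mid W)\ge2\nu+r-\lambda.
\end{equation}
\item The pairs $(X,Z)$ and $(Y,Z)$ have the same distribution, so \eqref{esubmod} gives $2\He(X,Z)\ge3\nu+r$. This step is a form of the entropy argument in \cite[Section 3.2]{AMS}. Since $(X,W)$ and $(X,Z)$ determine each other,
\begin{equation}\label{eXW}
\He(X\mid W)=\He(X,Z)-\He(W)\ge\frac{3\nu+r}{2}-\lambda.
\end{equation}
\end{enumerate}

Next, let $T$ be a copy of $X$ over $W$, and set $V=Y\wedge T$. The point $T$ is uniform, and $T\succeq W\succeq U$. Consequently, $V\succeq U$. We have $\He(Y\mid T)\ge\He(Y\mid T,W)=\He(Y\mid W)$, so \eqref{eYW} implies
\begin{equation}\label{eYV}
\He(Y\mid V)=\He(Y,T)-\He(V)\ge\nu+\He(Y\mid W)-\lambda\ge3\nu+r-2\lambda.
\end{equation}
Given $Y$, the points $V$ and $T$ determine each other. Hence, by \eqref{eXW},
\begin{equation}\label{eVU}
\He(V\mid U)\ge\He(T\mid U,Y,W)=\He(X\mid W)\ge\frac{3\nu+r}{2}-\lambda.
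\end{equation}

Finally, let $(P,Q)$ be a copy of $(Y,T)$ over $V$. Both $P$ and $Q$ are uniform, and $P\wedge Q=V\succeq U$. Moreover, $\He(P\mid U,V)=\He(Y\mid V)$. By \eqref{eYV}, the number $\eta$ in Proposition \ref{pjoin} is at most $2\lambda-3\nu$. We apply that proposition with $t=8$ and use \eqref{eVU} to get
$$8\left(\frac{3\nu+r}{2}-\lambda\right)-64(2\lambda-3\nu)\le\lambda-\nu+r.$$
This simplifies to $205\nu+3r\le137\lambda$. Substituting \eqref{er}, we conclude that $211\nu\le140\lambda$.
\end{proof}

Combining Theorem \ref{tmain} with Proposition \ref{panti} gives the upper bound in \eqref{etheta}.

\begin{corollary}\label{cmain}
On any finite lattice $L$, every cancellative set, and hence every strongly cancellative set, has at most $2|L|^{140/211}$ points.
\end{corollary}

\end{document}
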